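# PAC Optimal Exploration in Continuous Spaces: A Counterexample, a Repair, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs of PAC optimal exploration have two parts: a statistical part, which shows that value estimates can be trusted, and a counting part, which bounds the number of poor steps. For C-PACE, the nearest neighbor algorithm of Pazis and Parr (2013), the counting part is longer than necessary and the statistical part is incorrect. We show that their main theorem is false as stated, and give a short, self-contained proof of a repaired version. The repair changes how samples are collected and grouped. It keeps the published condition on the number of neighbors and the published bound on the number of poor steps, and enlarges two constants in the accuracy.

## 1 Introduction and motivation

An agent in a continuous Markov Decision Process (MDP) may never see the same state twice, so it must judge its actions by experience gathered nearby. Pazis and Parr (2013), henceforth PP13, proposed C-PACE, which does this by averaging over $k$ nearest neighbors. Their Theorem 3.16 asserts that its sample complexity is log-linear in the covering number of the state-action space. The argument uses five imported lemmata, an auxiliary MDP, a truncated horizon, and a case analysis on escape probabilities.

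Our aim was a simpler proof of that theorem. **The theorem cannot be proved as stated.** Section 5 gives an MDP satisfying its hypotheses on which C-PACE makes infinitely many mistakes with probability at least 0.9. Such an MDP exists for every discount factor and every large $k$, so no change of constants restores the theorem.

In its place, this paper contributes two results:

- For a batched form of C-PACE, we prove the published bound on the number of mistakes under the published condition on $k$ (Theorem 3.8). In the accuracy, $\epsilon_d+2\epsilon_s$ becomes $4\epsilon_d+3\epsilon_s$.
- For C-PACE unchanged, we prove the corresponding bound in deterministic MDPs, and in general on runs where its estimates are accurate (Theorem 3.9).

Both rest on one supermartingale, which replaces the auxiliary MDP, the horizon and the case analysis, and also removes a logarithmic factor. The only probabilistic tools are the inequalities of Azuma–Hoeffding and Ville.

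## 2 Background

We consider an MDP with discount $\gamma\in[0,1)$, rewards in $[0,R_{\max}]$, and a metric $d$ on state-action pairs $z=(s,a)$. For bounded $Q$, let $V_Q(s)=\max_aQ(s,a)$, and let $BQ(z)=E[r+\gamma V_Q(s')\mid z]$ be the Bellman operator, with fixed point $Q^*$. We are given $Q_{\max}$ with $Q^*\le Q_{\max}\le R_{\max}/(1-\gamma)$, and we set $\tilde Q_{\max}=R_{\max}+\gamma Q_{\max}\ge Q_{\max}$.

At step $t$ the learner holds an estimate $\tilde Q_t$, with state values $\tilde V_t$ and greedy policy $\pi_t$. It plays $z_t=(s_t,\pi_t(s_t))$ and observes the sample $(z_t,r_t,s_{t+1})$. We write $E_t$ for expectation given the history up to and including $z_t$, and
$$e_t=\tilde Q_t(z_t)-B\tilde Q_t(z_t)$$
for the Bellman residual. We assume throughout that maxima are attained, that greedy policies are measurable, and that $\pi_t$ changes only when $\tilde Q_t$ does.

**Definition 2.1.** *Step $t$ is an $\epsilon$-mistake if $V^{\pi_t}(s_t)<V^*(s_t)-\frac{\epsilon}{1-\gamma}$.*

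C-PACE has parameters $k$, $L$ and $\epsilon_d\le Q_{\max}$. It uses a neighbor oracle whose answer is determined by the query and the stored samples. If the true $k$-th neighbor is at distance $D$, the oracle returns $k$ samples within distance $c_m(D+c_a)$, where $c_m\ge1$ and $c_a\ge0$. With $n$ stored samples, it has at most $cn$ possible answers. The estimate is the fixed point of
$$\tilde Q(z)=\frac1k\sum_{j}\min\Big\{\tilde Q_{\max},\ r_j+\gamma V_{\tilde Q}(s_{j+1})+L\,d(z,z_j)\Big\},\tag{1}$$
where $j$ ranges over the $k$ neighbors of $z$. A neighbor that is missing, or farther away than $Q_{\max}/L$, contributes $\tilde Q_{\max}$. A pair is *known* if its $k$ neighbors lie within $\epsilon_d/L$. C-PACE acts greedily, and stores a sample exactly when its pair is not known.

Let $\rho=\epsilon_d/(Lc_m)-c_a$, so that $L\rho\le\epsilon_d$. The covering number $N$ of PP13 is the size of the largest minimal $\rho$-cover of the reachable pairs. A set of reachable pairs at mutual distances greater than $\rho$ has at most $N$ elements, because it extends to a maximal such set, which is a minimal cover.

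**Claim 2.2.** *(Theorem 3.16 in PP13) Let $\delta\in(0,1)$, $\epsilon_s,\epsilon_K>0$ and $0<\epsilon_T<R_{\max}$. Suppose that $L$ does not underestimate the Lipschitz constant, and that*
$$\frac{\tilde Q_{\max}^2}{\epsilon_s^2}\ln\frac{2N}{\delta}\le k\le\frac{2N}{\delta}.\tag{2}$$
*Then with probability at least $1-\delta$, the number of $(2\epsilon_K+2\epsilon_T+\epsilon_d+2\epsilon_s)$-mistakes made by C-PACE is at most*
$$\frac{2Q_{\max}}{\epsilon_K}\ln\Big(\frac{R_{\max}}{\epsilon_T}\Big)\Big(kN+\ln\frac2\delta\Big).\tag{3}$$

We use two classical inequalities:

- *Azuma–Hoeffding* (Hoeffding 1963; Azuma 1967). If each of $k$ martingale differences lies in an interval of length $\ell$ determined by the past, their average exceeds $\sigma>0$ with probability at most $e^{-2k\sigma^2/\ell^2}$.
- *Ville* (1939). A nonnegative supermartingale satisfies $\Pr(\sup_tZ_t\ge x)\le E[Z_1]/x$ for all $x>0$.

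## 3 Batched C-PACE: Exploration with a short proof

Lemma 3.13 of PP13 applies Hoeffding's inequality to averages over neighbor sets. Two dependencies prevent this. The composition of a neighbor set can depend on the noise in its samples, and the function being averaged is computed from those same samples.

We avoid the first by assigning each sample to a group before its outcome is seen. We avoid the second by making the estimates decrease over time, so that a sample's current value is bounded by its value when it was drawn.

### Definitions and assumptions

**Assumption 3.1.** *$Q^*$ and every $B\tilde Q_t$ are $L$-Lipschitz.*

This is how we read the smoothness hypothesis of PP13. They state it for the Q-function, and use it for $B\tilde Q_t$ when they transfer a sample's expected value to a neighboring pair. Our counterexample satisfies both parts.

**Definition 3.2.** *A batch is a set of samples, and it is full when it has $k$ of them. For a full batch $G$, let*
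$$B_GQ(z)=\frac1k\sum_{j\in G}\big(r_j+\gamma V_Q(s_{j+1})+L\,d(z,z_j)\big).$$
*The estimate $\tilde Q_t$ is the fixed point of $\tilde B_tQ=\min\{Q_{\max},\min_GB_GQ\}$, where $G$ ranges over the batches kept before step $t$.*

Thus $\tilde Q_1\equiv Q_{\max}$, and every $\tilde Q_t$ is $L$-Lipschitz with values in $[0,Q_{\max}]$. Batches are collected around visited pairs called *anchors*.

**Definition 3.3.** *An anchor is known if its latest batch is full and no batch of any anchor, including that batch itself, has been kept since that batch was started.*

### The Batched C-PACE algorithm

At each step $t$:

1. Act greedily. Assign the step to the oldest anchor $y$ within distance $\rho$ of $z_t$. If there is none, make $y=z_t$ a new anchor.
2. If $y$ is not known, add the sample to its latest batch, first starting a new batch if $y$ has none or its latest is full.
3. If this fills a batch $G$, and $B_G\tilde Q_t(y)<\tilde Q_t(y)-\epsilon_s/2$, keep $G$ and recompute the fixed point.

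Anchors are more than $\rho$ apart, so there are at most $N$ of them.

The proof rests on two observations. Mistakes must be paid for by large residuals or by changes of the estimate. A large residual, in turn, makes the next batch lower the value of its anchor, and that value can fall by only $Q_{\max}$ in total.

### Basic lemmata

Let $T$ be $\tilde B_t$, or the operator on the right side of (1). If $Q\le Q'+x$ for a constant $x\ge0$, then $TQ\le TQ'+\gamma x$. Hence $T$ is a contraction and has a unique bounded fixed point $Q_T$.

**Lemma 3.4.** *If $Q$ is bounded and $Q\le TQ+\epsilon$ with $\epsilon\ge0$, then $Q\le Q_T+\frac{\epsilon}{1-\gamma}$.*

*Proof.* Let $x=\sup(Q-Q_T)^+$. Then $Q\le TQ+\epsilon\le Q_T+\gamma x+\epsilon$, so $x\le\gamma x+\epsilon$. □

The next lemma is the entire counting argument. It applies to any greedy learner.

**Lemma 3.5.** *Suppose every $\tilde Q_t$ takes values in $[0,H]$, and fix $\epsilon>0$ and $\epsilon_+\ge0$. Let*
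$$g_t=\frac{(e_t-\epsilon_+)^+}{H},\qquad I_t=\mathbf 1\{\tilde Q_{t+1}\ne\tilde Q_t\},\qquad C=\sum_t(g_t+I_t).$$
*With probability at least $1-\delta/2$, at most $\frac{3H}{2\epsilon}\big(C+\ln\frac3\delta\big)$ steps satisfy*
$$\tilde V_t(s_t)-V^{\pi_t}(s_t)>\frac{2\epsilon+\epsilon_+}{1-\gamma}.$$

*Proof.* Define
$$D_t(s)=\frac1H\Big(\tilde V_t(s)-V^{\pi_t}(s)-\frac{\epsilon_+}{1-\gamma}\Big)^+\in[0,1],$$
and let $X_t=D_t(s_t)$ and $Y_t=D_t(s_{t+1})$. Since the action is greedy,
$$\tilde V_t(s_t)-V^{\pi_t}(s_t)=e_t+\gamma E_t\big[\tilde V_t(s_{t+1})-V^{\pi_t}(s_{t+1})\big],$$
and so $X_t\le g_t+\gamma E_tY_t$. Multiplying by $2-\gamma$ and using $\gamma(2-\gamma)\le1$ gives $E_tY_t\ge X_t+(1-\gamma)X_t-2g_t$. Because $2\le3-X_t\le3$,
$$E_t[3-Y_t]\le(3-X_t)\Big(1+g_t-\tfrac{1-\gamma}{3}X_t\Big)\le(3-X_t)\exp\Big(g_t-\tfrac{1-\gamma}{3}X_t\Big).$$
Also $3-X_{t+1}\le(3-Y_t)e^{I_t}$: if $I_t=0$ then $X_{t+1}=Y_t$, and otherwise we use $3\le2e$. Therefore
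$$Z_t=(3-X_t)\exp\sum_{j<t}\Big(\tfrac{1-\gamma}{3}X_j-g_j-I_j\Big)$$
is a nonnegative supermartingale with $Z_1\le3$.

By Ville's inequality, with probability at least $1-\delta/2$ we have $Z_t\le6/\delta$ for all $t$. On that event,
$$\sum_t(1-\gamma)X_t\le3\Big(C+\ln\frac3\delta\Big).$$
Each step in the statement contributes more than $2\epsilon/H$ to the left side. □

### Approximation

In this subsection we assume (2) and $3\epsilon_s<Q_{\max}$. Together they give $k\ge(3\ln2)\,Q_{\max}/\epsilon_s\ge2Q_{\max}/\epsilon_s$.

**Lemma 3.6.** *On every run of Batched C-PACE:*

*(a) $\tilde Q_{t+1}\le\tilde Q_t$ for all $t$.*

*(b) If a batch $G$ of anchor $y$ fills at step $u$, then $\tilde Q_{u+1}(y)\le B_G\tilde Q_u(y)+\epsilon_s/2$.*

*(c) Fewer than $kN$ batches are kept, and each anchor starts at most $kN$ batches.*

*Proof.* We have $\tilde Q_{t+1}=\tilde B_{t+1}\tilde Q_{t+1}\le\tilde B_t\tilde Q_{t+1}$, so Lemma 3.4 gives (a).

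If $G$ is not kept, (b) holds by step 3 of the algorithm. If it is kept, then
$$\tilde Q_{u+1}(y)\le B_G\tilde Q_{u+1}(y)\le B_G\tilde Q_u(y)<\tilde Q_u(y)-\epsilon_s/2,$$
which again gives (b).

The same line shows that a kept batch lowers its anchor's value by more than $Q_{\max}/k$, so each anchor keeps fewer than $k$ batches. Finally, some batch must be kept between any two starts at the same anchor. This proves (c). □

**Lemma 3.7.** *Let $\sigma=5\epsilon_s/4$. With probability at least $1-\delta/2$, every full batch $G$ satisfies*
$$\frac1k\sum_{j\in G}\big(Q^*(z_j)-r_j-\gamma V^*(s_{j+1})\big)\le\sigma,\tag{4}$$
$$\frac1k\sum_{j\in G}\big(r_j+\gamma\tilde V_j(s_{j+1})-B\tilde Q_j(z_j)\big)\le\sigma.\tag{5}$$

*Proof.* Fix $i\le N$ and $b\le kN$, and consider the $b$-th batch of the $i$-th anchor. Both $\tilde Q_j$ and the decision to put sample $j$ in this batch are determined before $(r_j,s_{j+1})$ is drawn. The summands of each inequality, padded with zeros if the batch never fills, are therefore $k$ martingale differences. Each lies in an interval of length $\tilde Q_{\max}$ determined by the past.

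By Azuma–Hoeffding and the lower bound in (2), each inequality fails with probability at most $(\delta/2N)^3$. By the upper bound in (2), the total failure probability is at most $2kN^2(\delta/2N)^3\le\delta^2/2$. □

### Efficient exploration

We can now prove the repaired form of Claim 2.2.

**Theorem 3.8.** *Suppose Assumption 3.1 and (2) hold, and let $\epsilon>0$. With probability at least $1-\delta$, over an infinite trajectory, the number of $(2\epsilon+4\epsilon_d+3\epsilon_s)$-mistakes made by Batched C-PACE is at most*
$$\frac{5Q_{\max}}{\epsilon}\Big(kN+\ln\frac2\delta\Big).$$
*In particular, for $\epsilon=\epsilon_K+\epsilon_T$ the number of these mistakes is at most (3).*

*Proof.* We may assume $3\epsilon_s<Q_{\max}$ and $2\epsilon<R_{\max}$, since otherwise there are no such mistakes. Set $H=Q_{\max}$ and $\epsilon_+=4\epsilon_d+\sigma+\epsilon_s/2$, and work on the events of Lemmata 3.5 and 3.7.

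*Optimism.* By (4) and the Lipschitz continuity of $Q^*$, every full batch satisfies $Q^*\le B_GQ^*+\sigma$. Hence $Q^*\le\tilde B_tQ^*+\sigma$, and Lemma 3.4 gives $V^*\le\tilde V_t+\sigma/(1-\gamma)$. Since $\sigma+\epsilon_+=4\epsilon_d+3\epsilon_s$, every mistake is among the steps counted by Lemma 3.5. It remains to bound $C$.

*Residuals.* Let step $t$ be assigned to anchor $y$. Suppose $G$ is a batch of $y$, filled at step $u$, with $\tilde Q_j\le\tilde Q_t$ for all $j\in G$. Then
$$\begin{aligned}
\tilde Q_{u+1}(y)&\le\frac1k\sum_{j\in G}\big(r_j+\gamma\tilde V_j(s_{j+1})\big)+\epsilon_d+\frac{\epsilon_s}{2}\\
&\le\frac1k\sum_{j\in G}B\tilde Q_t(z_j)+\sigma+\epsilon_d+\frac{\epsilon_s}{2}\\
&\le B\tilde Q_t(z_t)+\sigma+3\epsilon_d+\frac{\epsilon_s}{2}.
\end{aligned}$$
The first line uses Lemma 3.6(a,b) and $d(y,z_j)\le\rho$. The second uses (5) and $\tilde Q_j\le\tilde Q_t$. The third uses Assumption 3.1 and $d(z_j,z_t)\le2\rho$. Since $\tilde Q_t(z_t)\le\tilde Q_t(y)+\epsilon_d$, we obtain
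$$e_t-\epsilon_+\le\tilde Q_t(y)-\tilde Q_{u+1}(y).\tag{6}$$

If $y$ is known at step $t$, take $G$ to be its latest batch. The estimate has not changed since $G$ was started, so (6) gives $g_t=0$.

Otherwise sample $t$ joins some batch of $y$, say the $b$-th. Let $q_0=Q_{\max}$. Let $q_i$ be the value of $y$ just after the step that fills its $i$-th batch, with $q_i=0$ if there is no such step. This sequence is nonincreasing, and $\tilde Q_t(y)\le q_{b-1}$. Consequently
$$Q_{\max}\,g_t\le q_{b-1}-q_{b+1}.$$
This follows from (6) applied to batch $b+1$ if that batch fills, and from $e_t\le\tilde Q_t(y)+\epsilon_d$ if it does not.

*Summation.* A batch has at most $k$ samples, so the $g_t$ belonging to one anchor sum to at most
$$\frac{k}{Q_{\max}}\sum_{b\ge1}(q_{b-1}-q_{b+1})\le2k.$$
By Lemma 3.6(c), $\sum_tI_t\le kN$. Thus $C\le3kN$, and Lemma 3.5 gives the stated bound, using $\ln\frac3\delta\le2\ln\frac2\delta$.

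For the comparison with (3), let $\epsilon=\epsilon_K+\epsilon_T$ and $x=\epsilon_T/R_{\max}$. Since $2\epsilon<R_{\max}$, we have $\epsilon_K/\epsilon\le1-2x$. Also $\ln\frac1x\ge\ln5+1-5x\ge\frac52(1-2x)$. Hence $\frac5\epsilon\le\frac{2}{\epsilon_K}\ln\frac1x$. □

The same counting lemma shows what survives for the original algorithm.

**Theorem 3.9.** *Run C-PACE unchanged with any $k\ge1$, and fix $\epsilon>0$ and $\epsilon_-,\epsilon_+\ge0$. Consider the conditions*

*(i) $Q^*\le\tilde Q_t+\frac{\epsilon_-}{1-\gamma}$ for all $t$;*

*(ii) $e_t\le\epsilon_+$ whenever $z_t$ is known.*

*Outside an event of probability $\delta/2$, on every run satisfying (i) and (ii), the number of $(2\epsilon+\epsilon_-+\epsilon_+)$-mistakes is at most $\frac{3\tilde Q_{\max}}{\epsilon}\big(kN+\ln\frac2\delta\big)$. If rewards and transitions are deterministic and Assumption 3.1 holds, then (i) and (ii) always hold with $\epsilon_-=0$ and $\epsilon_+=2\epsilon_d$.*

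*Proof.* A sample is stored only if fewer than $k$ earlier stored samples lie within $\rho$ of it. Greedy coloring therefore splits the stored samples into $k$ classes, each with mutual distances greater than $\rho$. So at most $kN$ samples are stored.

Take $H=\tilde Q_{\max}$. Under (ii), $g_t+I_t$ is at most 2 when a sample is stored and is 0 otherwise. Thus $C\le2kN$, and Lemma 3.5 together with (i) gives the bound.

In a deterministic MDP, $r_j+\gamma V_Q(s_{j+1})=BQ(z_j)$ for every $Q$. With $Q^*$ in place of $\tilde Q$, each term of (1) is then at least $Q^*(z)$, so Lemma 3.4 gives (i). At a known pair, each term of (1) is at most $B\tilde Q_t(z_j)+\epsilon_d\le B\tilde Q_t(z)+2\epsilon_d$, which gives (ii). □

For the default choice $Q_{\max}=R_{\max}/(1-\gamma)$ we have $\tilde Q_{\max}=Q_{\max}$, so this count also implies (3). The factor 2 on $\epsilon_d$ arises because the distance bonus and the Lipschitz error can add. Lemma 3.14 of PP13 counts only one of them.

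## 4 Related Work

### PAC optimal exploration

The argument of PP13 follows the scheme of Kearns and Singh (2002) and Strehl and Littman (2005), and takes the bound of $kN$ stored samples from Kakade, Kearns, and Langford (2003). Lee et al. (2018) reuse it for Bayes-adaptive MDPs. We know of no other argument for Claim 2.2 and of no earlier refutation. Pazis and Parr (2016) analyze a different algorithm, about which we make no claim.

The ingredients of our repair are not new. Delayed Q-learning (Strehl et al. 2006) uses fresh batches, accepts an update only when it lowers a value appreciably, and suspends sampling until some value changes. Definition 3.3 is a version of its learning flag, and (5) is the kind of estimate its analysis uses. MoRmax (Szita and Szepesvári 2010) combines repeated batches with full planning in finite MDPs, and is the closest relative of Batched C-PACE. Grande, Walsh, and How (2014) bring delayed updates to continuous spaces.

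The closest precedent for our analysis is Zhang, Zhou, and Ji (2021). They bound sample complexity by a sum of clipped Bellman residuals, which they control through the decrease of values across stages, and they obtain sharper rates for finite MDPs. Their reduction unrolls the Bellman equation over a horizon. Lemma 3.5 is a one-step replacement for that reduction. Charging error to decreasing value estimates also appears in Efroni et al. (2019).

### Adaptively collected samples

Lattimore and Hutter (2012) point out that concentration inequalities do not apply directly to a value function computed from the same samples. Goetz and Tewari (2019) show that nearest neighbor estimators can be inconsistent under active sampling with noise. The sorting device in the next section is the bisection attack described by Ben-Eliezer and Yogev (2020). We realize it through the dynamics of a fixed, smooth MDP.

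## 5 A domain on which C-PACE fails

The domain is a walk whose shrinking steps sort the samples by reward. A state to one side of the walk then finds the unlucky samples nearest to it.

**Theorem 5.1.** *Let $\gamma\in[0,1)$, $k\ge1000$ and $0<\epsilon_d\le0.01$. Run C-PACE with $L=1$ and exact neighbors, breaking distance ties by age. There is a two-action MDP with $R_{\max}=1$ and $N=4$, satisfying Assumption 3.1 and the oracle condition with $c=c_m=1$ and $c_a=0$, on which with probability at least $0.9$,*
$$V^{\pi_t}(s_t)\le V^*(s_t)-0.15\quad\text{for infinitely many }t.$$

*Proof.* Let $\rho=\epsilon_d$, $\eta=(1-\gamma)/3$, $p=1/(100k)$, and $H=Q_{\max}=\tilde Q_{\max}=1/(1-\gamma)$.

*The MDP.* Let $W$ consist of the sums $s=\rho\sum_{i=1}^h\xi_i\eta^i$ with $h\ge0$ and $\xi_i=\pm1$. Give such a point the step size $w(s)=\rho\eta^{h+1}$. Since $\sum_{i\ge1}\eta^i\le(1-\gamma)/2$, we have $W\subset(-\rho/2,\rho/2)$. For two different sign sequences whose longest common prefix sums to $x$, the same bound gives
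$$|s-s'|\ge\tfrac{1+\gamma}{2}\,w(x)\ge\gamma\,|w(s)-w(s')|.\tag{7}$$
In particular, different sequences give different points.

The states are $W$ and $s^\circ=2\rho$, and the process starts at 0. The actions are *risky*, $a=0$, and *safe*, $a=2H$. The metric is $d(z,z')=|(s+a)-(s'+a')|$.

Transitions do not depend on the action. From $s\in W$ the process moves to $s^\circ$ with probability $p$, and otherwise to $s\pm w(s)$ with a fair sign. From $s^\circ$ it moves as it does from 0.

The safe action always pays $0.35$. The risky action pays 1 on a rightward move within $W$, 0 on a leftward move within $W$, and $1/2$ on any move to or from $s^\circ$. Its mean reward is always $1/2$, so $Q^*$ equals $H/2$ for the risky action and $H/2-0.15$ for the safe one.

*The hypotheses.* For each action, $W$ and $\{s^\circ\}$ have diameter at most $\rho$ and are more than $\rho$ apart. Pairs with different actions are more than $H$ apart. Hence $N=4$, and (1) never uses a sample of the other action. All pairs lie on a line, so a neighbor set is determined by a window in the sorted list of sample positions. This gives $c=1$.

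Clearly $Q^*$ is 1-Lipschitz. For each action, at most $k$ samples are stored in $W$, and every point of $W$ is closer to them than to $s^\circ$. All points of $W$ therefore use the same samples, and $\tilde V_t$ is 1-Lipschitz on $W$. For $s,s'\in W$, (7) gives
$$\begin{aligned}
|B\tilde Q_t(s,a)-B\tilde Q_t(s',a)|&\le\frac\gamma2\sum_\pm\big|s-s'\pm(w(s)-w(s'))\big|\\
&=\gamma\max\{|s-s'|,|w(s)-w(s')|\}\le|s-s'|.
\end{aligned}$$
Moreover $B\tilde Q_t(s^\circ,a)=B\tilde Q_t(0,a)$, and $|s|\le|s-s^\circ|$ on $W$. Across actions it suffices that $0\le B\tilde Q_t\le H$. So Assumption 3.1 holds on every run.

*A likely event.* Draw in advance the fair signs to be used by successive risky plays in $W$, and let $m$ be the number of leftward signs among the first $k$. By Chebyshev's inequality, $0.4k\le m\le0.6k$ except with probability $25/k\le0.025$.

At most $4k$ samples are ever stored, and the decision to store precedes the transition. So, except with probability $6kp=0.06$, none of the first $2k$ steps and no stored sample ends at $s^\circ$. We assume both events.

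At any step, put $v=\gamma\inf_W\tilde V_t$. Every stored sample ends in $W$, so a sample with reward $r$ contributes to (1) a term in $[r+v,\ r+v+4\rho]$. A missing neighbor contributes $H\ge1+v$. Thus the safe estimate is always at least $0.35+v$, and it is at most $0.39+v$ once $k$ safe samples are stored.

*Sorting.* During the first $2k$ steps, the risky estimate is at least $1-m/k+v\ge0.4+v$. The safe action is therefore played at most $k$ times in this period. So $k$ risky samples are stored in $W$, of which $m$ have reward 0, and no more are ever stored there.

After a leftward move from $s$, the walk stays strictly left of $s$ for the rest of this period, and likewise for a rightward move. Given two of these samples with different rewards, the one with reward 0 therefore lies farther right, whichever came first. Among the $k$ samples, the $m$ zeros are the closest to $s^\circ$.

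*The trap.* Suppose the risky action has been played $k-m$ times at $s^\circ$. All these plays were stored, with reward $1/2$. The neighbors of the risky pair at $s^\circ$ are now these samples and the $m$ zeros, so its estimate is at most
$$\frac{k-m}{2k}+v+4\rho\le0.34+v.$$
This is below the safe estimate. The comparison holds whatever the current value of $v$, and the neighbor set cannot change unless the risky action is played at $s^\circ$ again. Hence it is played there at most $k-m$ times in total.

Almost surely $s^\circ$ is visited infinitely often. At all but finitely many of these visits, $V^{\pi_t}(s^\circ)\le Q^*(s^\circ,\text{safe})=V^*(s^\circ)-0.15$. □

To contradict Claim 2.2, set $\epsilon_K=\epsilon_T=\epsilon_d=\epsilon_s=(1-\gamma)/100$. Choose $k\ge1000$ with $k\ge(H/\epsilon_s)^2\ln k$, and let $\delta=8/k$. Then (2) holds, and the claim asserts that with probability at least $0.99$ only finitely many steps lose more than $0.07$. This is incompatible with Theorem 5.1.

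Assigning the value $\tilde Q_{\max}$ to all unknown pairs would not rescue the claim. Take $\gamma=0$, so that Assumption 3.1 concerns only mean rewards. Let the walk make exactly $2k$ moves and then jump from its position $s$ to an absorbing state $s+\rho$, which plays the role of $s^\circ$. Of the $k$ risky samples, exactly the $m$ zeros lie within $\rho$ of that state. The risky pair there becomes known after $k-m$ plays, with the same low estimate, and is abandoned.

## 6 Future work

Our counterexample depends on overlapping neighborhoods. It leaves open whether unmodified C-PACE has log-linear sample complexity in a finite MDP where distinct pairs share no samples. In that setting, the remaining obstacle is the dependence of $\tilde Q_t$ on its own data.

Batched C-PACE may retain up to $k^2N$ samples, against $kN$ for C-PACE. It would be useful to recover the smaller memory without lengthening the proof.

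## 7 Conclusion

The published guarantee for C-PACE is false, because an MDP can arrange samples according to their noise. When samples are grouped before their outcomes are seen and refreshed as values fall, the published mistake bound holds, with two larger constants in the accuracy. The proof consists of one concentration bound, one telescoping sum and one supermartingale.
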